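# Existence of Curvature-Constrained Vector Fields for Nonholonomic Robots: The Exact Threshold for Simple Closed Planar Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curvature-constrained vector field (CVF) guides a nonholonomic robot along integral curves that respect its minimum turning radius $\rho$. Known constructions treat particular paths, chiefly lines and circles. This paper finds the existence threshold for every smooth simple closed planar path $\Gamma$. Let $\rho^*$ be the smaller of the reach of $\Gamma$ and half its inradius. If $\rho>\rho^*$, no CVF whose singular set has zero length has $\Gamma$ as an integral curve. If $\rho<\rho^*$, there is a smooth CVF with one singular point whose integral curves all converge to $\Gamma$, and a saturated control law steers the robot to $\Gamma$ from almost every configuration. We also show that no field of bounded curvature is safe in a bounded workspace with two obstacles, if its singular set has zero length and avoids the boundary. Finally, the same control law aligns the robot with any $C^2$ field that has a strict curvature margin, divergence bounded below, and finitely many singular points, all of them sources.

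## I. Introduction

Fixed-wing aircraft and car-like vehicles move along their heading and cannot turn more tightly than a radius $\rho$. Dubins curves [1] give feasible open-loop plans for such robots. A vector field (VF) gives a feedback plan instead, by prescribing a heading at each position. Guiding VFs are available for general paths [2], [3], and navigation functions handle obstacles [4]. Neither class limits the curvature of its integral curves, so the robot may be unable to follow them.

Several works therefore build the curvature bound into the field. Such fields were designed for standoff tracking and path following in [5], [6]. Qiao *et al.* [7] blend a source, a vortex and a sink into a curvature-constrained vector field (CVF) with a circular limit cycle of radius at least $6\rho$, and they co-design a saturated controller for it. Xiao *et al.* [8] obtain finite-time convergence to any circle of radius greater than $2\rho$, again with a controller made for the field. Among obstacles, Amiri and LaValle [9] design feedback plans of reduced curvature.

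These are individual constructions, and they leave the scope of the method unknown. On the one hand, it is not known which paths and workspaces admit a CVF at all. A feasible path is a single curve, whereas a CVF must fill the plane with feasible curves that do not cross. On the other hand, it is not known which CVFs can be tracked under saturation. Both [7] and [8] treat this as a matter of designing the field and the controller together.

This paper addresses both questions in the plane. Its contributions are as follows.

- **The existence threshold.** For every smooth simple closed path $\Gamma$, the critical turning radius is
$$\rho^*(\Gamma)=\min\{\operatorname{reach}(\Gamma),\ \tfrac12\operatorname{inr}(\Gamma)\}.\tag{1}$$
Above it, no CVF with a singular set of zero length is even tangent to $\Gamma$. Below it, a smooth CVF attracts every point but one to $\Gamma$. No convexity or symmetry is assumed.
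- **An obstruction to obstacle avoidance.** Consider fields whose singular set has zero length and avoids the boundary of a bounded workspace. With two or more obstacles, every safe field of this kind has unbounded curvature. In fact its squared curvature has infinite integral.
- **One controller for a whole class of fields.** A saturated proportional law with constant gain aligns the robot, from almost every configuration, with any $C^2$ field that has a strict curvature margin, divergence bounded below, and finitely many singular points, all sources. Exponential decay of the error starts within one full turn. For the fields constructed here, the robot converges to $\Gamma$ whenever $\rho<\rho^*(\Gamma)$.

Section II states the problem. Section III gives the threshold and the obstruction, and Section IV gives the control law. Section V presents examples, and Section VI concludes. The proofs are in the appendices.

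## II. Kinematic Model and Problem Statement

### A. Kinematics and Constraints

The robot has position $p\in\mathbb R^2$ and orientation $\theta$, and obeys
$$\dot p=v(\cos\theta,\sin\theta),\qquad \dot\theta=\omega,\qquad |\omega|\le v\bar\kappa,\qquad \bar\kappa=1/\rho.\tag{2}$$
The speed $v(t)$ is any continuous function with a positive lower bound. A prime on a quantity along a trajectory denotes its derivative with respect to the distance travelled, $s$. We write $J$ for rotation by $\pi/2$ and $B(c,r)$ for a closed disc. Smooth means $C^\infty$.

### B. Problem Formulation

The desired path $\Gamma$ is a smooth simple closed curve with interior $\Omega$. Its *inradius* is $\operatorname{inr}(\Gamma)=\max_{p\in\Omega}\operatorname{dist}(p,\Gamma)$. The *reach* of a closed set $A$ is the supremum of the numbers $r$ such that every point at distance less than $r$ from $A$ has a unique nearest point in $A$ [10]. Thus $\operatorname{reach}(\Gamma)$ is the radius of the largest disc that can roll along both sides of $\Gamma$.

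**Definition 1.** A *guidance field* on an open set $U\subset\mathbb R^2$ is a continuous unit vector field $\mathbf T$ on $U\setminus Z$. The *singular set* $Z$ is closed in $U$ and has zero length, meaning zero one-dimensional Hausdorff measure. The field must be $C^1$, except possibly on one smooth simple closed curve in $U\setminus Z$ to which it is tangent.

The exceptional curve accommodates finite-time fields such as those of [8]. Write $\mathbf T=(\cos\theta_r,\sin\theta_r)$. The signed curvature of the integral curves and the divergence are
$$\kappa_{\mathbf T}=\langle \mathbf T,\nabla\theta_r\rangle=\operatorname{curl}\mathbf T,\qquad \operatorname{div}\mathbf T=\langle J\mathbf T,\nabla\theta_r\rangle.\tag{3}$$
An isolated singular point $z$ is a *source* if $\mathbf T(p)-(p-z)/|p-z|\to0$ as $p\to z$.

**Definition 2.** A *CVF for* $\Gamma$ is a guidance field on $\mathbb R^2$ such that:

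1. $\Gamma\cap Z=\emptyset$, $\mathbf T$ is tangent to $\Gamma$, and $\mathbf T$ is $C^1$ off $Z\cup\Gamma$;
2. $|\kappa_{\mathbf T}|\le\bar\kappa$ off $Z\cup\Gamma$, and the absolute curvature of $\Gamma$ is at most $\bar\kappa$.

The problem is to decide when a CVF for $\Gamma$ exists, and then to steer (2) to the target set
$$\mathcal L_\Gamma=\{(p,\theta):p\in\Gamma,\ \theta=\theta_r(p)\}.$$
This set plays the role of the target positive limit set of [7] for robots that cannot stop. Definition 2 does not require convergence, so the negative results do not assume it.

## III. Existence of Curvature-Constrained Vector Fields

### A. Necessary Conditions

A *region* is a compact set $Q\subset U$ bounded by finitely many disjoint piecewise $C^1$ Jordan curves that avoid $Z$. Its index $\operatorname{ind}Q$ is the rotation of $\mathbf T$ along the positively oriented boundary, divided by $2\pi$. The index is additive under subdivision and vanishes if $Q\cap Z=\emptyset$.

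**Lemma 1 (No saddles).** *Let $\mathbf T$ be a guidance field and $Q$ a region with $\int_Q\kappa_{\mathbf T}^2<\infty$. For all small $h>0$, the set $Z\cap Q$ is covered by the interiors of finitely many non-overlapping triangles in $\operatorname{int}Q$, each of diameter at most $2h$ and of index $0$ or $1$. In particular, $\operatorname{ind}Q\ge0$.*

*Proof:* See Appendix A.

**Remark 1.** Related rigidity is known in the calculus of variations. Jabin, Otto and Perthame [11] showed that zero-energy states, which correspond to $\kappa_{\mathbf T}=0$, have only singularities of index one. For an isolated singular point, the conclusion of Lemma 1 follows from the liquid crystal estimate of Golovaty *et al.* [12, Theorem 4.1], applied to $J\mathbf T$. The proof given here covers any singular set of zero length. It perturbs a triangulation until its edges are transverse to the field, in the spirit of Thurston's jiggling [13].

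**Theorem 1 (Necessity).** *If a CVF for $\Gamma$ exists, then $\operatorname{reach}(\Gamma)\ge\rho$, and some singular point in $\Omega$ lies at distance at least $2\rho$ from $\Gamma$. Hence $\rho\le\rho^*(\Gamma)$.*

*Proof:* See Appendix B.

**Remark 2.** The first condition says that opposing strands of the path must leave room for a U-turn between them. The second says that the integral curves issuing from the singular point need a distance $2\rho$ to become tangent to a circle around it. For comparison, the curvature bound on $\Gamma$ alone gives only $\operatorname{inr}(\Gamma)\ge\rho$, by the Pestov–Ionin theorem [14].

### B. Construction of the Field

The two conditions of Theorem 1 are the only obstructions, once they hold strictly. To show this, we first fill the plane outside a disc with nested curves of small curvature, one of which is $\Gamma$.

**Lemma 2 (Level function).** *Let $\operatorname{reach}(\Gamma)>\rho$, let $z\in\Omega$ satisfy $\operatorname{dist}(z,\Gamma)>2\rho$, and put $r=|p-z|$. Let $\delta$ be the signed distance to $\Gamma$, negative in $\Omega$. There are constants $\eta>0$, $\kappa_0<\bar\kappa$ and $r_1>r_0>2\rho$, and a smooth function $f$ on $\mathbb R^2\setminus\{z\}$ without critical points, such that:*

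1. *$f$ has the sign of $\delta$, and $f=\delta/\eta$ near $\Gamma$;*
2. *$f=-1+(r-r_0)/\eta$ for $r\le r_0$, and $f=1+(r-r_1)/\eta$ for $r\ge r_1$;*
3. *the level curves of $f$ have absolute curvature at most $\kappa_0$ on $\{r\ge r_0\}$.*

*Proof:* See Appendix C.

Let $\nu=\nabla f/|\nabla f|$. As in guiding VFs [2], we combine a tangential and a normal part:
$$\mathbf T=\cos\beta\,J\nu+\sin\beta\,\nu.\tag{4}$$
The angle $\beta$ equals $\pi/2$ near $z$. It is small for $r\ge r_0$ and changes sign on $\Gamma$.

**Theorem 2 (Sufficiency).** *Let $\rho<\rho^*(\Gamma)$, and let $z\in\Omega$ be any point with $\operatorname{dist}(z,\Gamma)>2\rho$. For either direction of travel there is a smooth CVF for $\Gamma$ such that:*

1. *its only singular point is $z$, which is a source;*
2. *$\sup|\kappa_{\mathbf T}|<\bar\kappa$, and $\operatorname{div}\mathbf T$ is bounded below;*
3. *every integral curve converges exponentially to $\Gamma$.*

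*Proof:* See Appendix D.

Theorems 1 and 2 establish the threshold (1). One singular point is the fewest possible, because $\operatorname{ind}\overline\Omega=1$.

### C. Workspaces with Obstacles

A *workspace with $m$ obstacles* is a compact connected set $W$ bounded by $m+1$ disjoint $C^1$ Jordan curves. A guidance field on a neighborhood of $W$ is *safe* if $Z\cap\partial W=\emptyset$ and $\langle\mathbf T,n\rangle\ge0$ on $\partial W$, where $n$ is the inward normal.

**Theorem 3 (Obstacles).** *If $W$ carries a safe guidance field with $\int_W\kappa_{\mathbf T}^2<\infty$, then $m\le1$. If $m=1$, every simple closed integral curve in $\operatorname{int}W$ surrounds the obstacle, and every isolated singular point in $W$ has index zero.*

*Proof:* See Appendix E.

**Remark 3.** It is classical that obstacles force saddles [4]. Saddles do not prevent almost global convergence, but by Lemma 1 they are incompatible with any curvature bound. Theorem 3 therefore holds however small $\rho$ is compared with the clearance. An asymptotically stable equilibrium of a planar $C^1$ field has index one [15], so for a point goal a single obstacle is already too many. The theorem does not apply to fields that depend on time or heading, have singular points on $\partial W$, or have singular sets of positive length.

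## IV. Saturated Control Law with Constant Gain

Let $\theta_e=\theta-\theta_r(p)\in(-\pi,\pi]$ be the orientation error, and let $\operatorname{sat}$ denote projection onto $[-1,1]$. We use the standard saturated proportional law
$$\omega=v\bar\kappa\,\operatorname{sat}\big(\rho\,\kappa_{\mathbf T}(p)-k\theta_e\big),\tag{5}$$
which satisfies the constraint in (2). If $\theta_e=\pi$ initially, the robot turns right.

Each configuration has a left and a right turning circle of radius $\rho$. Let $\mathcal N$ be the set of configurations for which one of them meets $Z$. For finite $Z$, this set is a finite union of surfaces and has measure zero.

**Theorem 4 (Alignment).** *Let $\mathbf T$ be a $C^2$ unit field on $\mathbb R^2\setminus Z$, where $Z$ is a finite set of sources. Suppose that*
$$|\kappa_{\mathbf T}|\le(1-\mu)\bar\kappa,\qquad \operatorname{div}\mathbf T\ge-\Lambda\bar\kappa,$$
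*with $0<\mu\le1$ and $\Lambda\ge0$. Let $k\ge2(\Lambda+2)/\mu$. From every initial configuration outside $\mathcal N$, the solution of (2), (5) exists for all time, avoids $Z$, has continuous $\omega$, and satisfies*
$$|\theta_e(s)|\le\frac2k\,e^{-(s-2\pi\rho)/\rho}\qquad\text{for } s\ge2\pi\rho.\tag{6}$$

*Proof:* See Appendix F.

**Remark 4.** In [7], a dynamic gain and an extra condition on the field make $|\theta_e|$ decrease monotonically. Theorem 4 gives up monotonicity during at most one turn. In exchange, the gain depends on the field only through $\mu$ and $\Lambda$. The reason is geometric. If the robot turned toward the field for a whole circle without aligning, the field would point into that circle everywhere and trap an integral curve in a disc too small for it.

**Theorem 5 (Convergence to the path).** *Let $\rho<\rho^*(\Gamma)$, let $\mathbf T$ be the field constructed for Theorem 2, and choose $k$ as in Theorem 4. From every initial configuration outside $\mathcal N$, the robot (2), (5) converges exponentially to $\mathcal L_\Gamma$.*

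*Proof:* See Appendix G.

## V. Examples and Comparison

*1) Circles.* A circle of radius $R$ has $\rho^*=R/2$. The parameter conditions of [7] require $R\ge6\rho$. The rotationally symmetric fields of [8] have curvature below $2(1+\gamma)/R$ with $\gamma\in(0,1)$, and so cover every $R>2\rho$. By Theorem 1, no CVF, symmetric or not, reaches any $R<2\rho$. The robot itself can nevertheless travel along every circle with $R\ge\rho$.

*2) Convex paths.* By Blaschke's rolling theorem, a convex path has reach $1/\kappa_{\max}$. An ellipse with semi-axes $a\ge b$ therefore has
$$\rho^*=\min\{b^2/a,\ b/2\}.$$
For $a\ge2b$, the curvature of the path is the only limit. For rounder ellipses, the inradius is the limit.

*3) Paths with narrow passages.* Suppose a disc of diameter $w$ has interior disjoint from $\Gamma$ and touches $\Gamma$ twice. Then $\rho^*\le w/2$, however gently the path bends. For example, adjacent straight legs of a closed survey pattern must be at least $2\rho$ apart.

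*4) Singular sets of positive length.* "Zero length" cannot be weakened to "finite length" in Theorem 1. Take the radial field for $0<|p|<\rho$ and the vortex for $|p|>\rho$. Its curvature is at most $\bar\kappa$, and every centered circle of radius greater than $\rho$ is an integral curve.

## VI. Conclusions

For planar fields with singular sets of zero length, the reach and the inradius determine the critical turning radius of every smooth simple closed path. Below the threshold, one singular point and a constant-gain saturated controller suffice for almost global convergence. The index argument behind the threshold also excludes safe fields of bounded curvature in bounded workspaces with two obstacles.

The borderline case $\rho=\rho^*(\Gamma)$ is not decided here. The constructed field may spiral slowly, and no claim is made about optimal convergence time. The threshold in three dimensions, and the least length of singular set that obstacles require, remain open.

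In the appendices, lengths are scaled so that $\rho=\bar\kappa=1$.

## Appendix A: Proof of Lemma 1

Call a closed segment *good* if it avoids $Z$ and $\mathbf T$ is nowhere parallel to it, and *bad* otherwise. We show that a triangle with good sides has index $0$ or $1$, that most short segments are good, and that $Z\cap Q$ can be covered by triangles with good sides.

*1) Triangles.* Let a triangle have good sides, with lengths $l_i$ and outward normals $n_i$. On side $i$, the function $\langle\mathbf T,n_i\rangle$ has a constant sign $\sigma_i$. Any continuous field with the same three signs is joined to $\mathbf T$ by a linear homotopy that does not vanish on the boundary.

If the signs are all equal, compare $\mathbf T$ with $\pm(p-c)$ for an interior point $c$. The index is $1$.

Otherwise, there are numbers $a_i$ of signs $\sigma_i$ with $\sum l_ia_i=0$. Up to scale, the only linear relation among the normals is $\sum l_in_i=0$. Hence some constant vector $w$ has $\langle w,n_i\rangle=a_i$ for all $i$, and the index is $0$.

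*2) Few lines are tangent to the field.* Describe an oriented line by its direction $\varphi$ and its offset $\xi=\langle p,J(\cos\varphi,\sin\varphi)\rangle$, and use the measure $d\varphi\,d\xi$. The line through $p$ with direction $\mathbf T(p)$ is
$$\Phi(p)=\big(\theta_r(p),\ \langle p,J\mathbf T(p)\rangle\big).$$
Since $\nabla\langle p,J\mathbf T\rangle=J\mathbf T-\langle p,\mathbf T\rangle\nabla\theta_r$, we have
$$\det D\Phi=\det(\nabla\theta_r,J\mathbf T)=\kappa_{\mathbf T}.$$
The lines meeting $Z$ form a null set, because every projection of $Z$ is null. The tangent lines of the exceptional curve in Definition 1 also form a null set. By the area formula, applied to both orientations, the lines containing a bad segment in a disc $B\subset Q$ have measure at most
$$2\int_B|\kappa_{\mathbf T}|.\tag{7}$$

*3) A triangulation with good edges.* Assume $Z\cap Q\neq\emptyset$. Take $h$ so small that the $4h$-neighborhood of this compact set lies in $\operatorname{int}Q$. Consider the equilateral triangular lattice of side $h$, and let $V$ be the finite set of its vertices within $2h$ of $Z\cap Q$. Put $D_v=B(v,h/10)$. Moving each $v\in V$ to any point of $D_v$ keeps all triangles nondegenerate and positively oriented, so the result is again a triangulation.

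Let $v,w\in V$ be adjacent, and choose $(x,y)$ uniformly in $D_v\times D_w$. If $t_1,t_2$ are the positions of $x,y$ along their common line, then $dx\,dy=|t_1-t_2|\,dt_1\,dt_2\,d\varphi\,d\xi$ [16]. That line therefore has probability density at most $C/h$, for an absolute constant $C$. By (7) and the Cauchy–Schwarz inequality,
$$\Pr\big([x,y]\text{ is bad}\big)\le\frac{2C}{h}\int_{B(v,2h)}|\kappa_{\mathbf T}|\le C'\Big(\int_{B(v,2h)}\kappa_{\mathbf T}^2\Big)^{1/2}.$$
By absolute continuity of the integral, this is at most $1/200$ for all such pairs once $h$ is small.

Call $x\in D_v$ *typical* if, for each neighbor $w\in V$, at most $1/12$ of the points $y\in D_w$ make $[x,y]$ bad. By Markov's inequality, the atypical points fill at most a fraction $6\cdot12/200=0.36$ of $D_v$.

Now choose the new vertices one at a time. Require each to be typical and to be joined by good segments to its previously chosen neighbors. At each step the excluded fraction is at most $0.36+6/12<1$, so the choice is possible.

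Every resulting triangle that meets $Z\cap Q$ has diameter at most $1.2h$, lies in $\operatorname{int}Q$, and comes from three vertices of $V$. Its sides are therefore good. Step 1 and additivity of the index complete the proof. ∎

## Appendix B: Proof of Theorem 1

*1) Small circles.* Call a circle *regular* if it has radius less than $1$, avoids $Z$, and is nowhere tangent to $\Gamma$. For a fixed center, almost every radius in $(0,1)$ is regular. This follows from Sard's theorem and the zero length of $Z$.

On a regular circle of radius $r$ with polar angle $\varphi$, let $\alpha(\varphi)$ be a continuous branch of $\theta_r-\varphi$. The field is tangent to the circle exactly when $\alpha\in\pi/2+\pi\mathbb Z$. Such a point is not on $\Gamma$, so $\mathbf T$ is $C^1$ there, and (3) gives
$$\frac{d\alpha}{d\varphi}=\pm r\kappa_{\mathbf T}-1<0.$$
Thus $\alpha$ crosses these levels only downward. There are finitely many tangencies, say $E$, and they alternate between clockwise and counterclockwise. The total change of $\alpha$ is $-\pi E$, so the disc has index $1-E/2$. (This is a case of Bendixson's index formula.) By Lemma 1 the index is nonnegative, so one of the following holds:

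- **(a)** the disc has index $1$, and $\mathbf T$ is nowhere tangent to the circle;
- **(b)** the disc has index $0$, and there is exactly one clockwise and one counterclockwise tangency.

*2) The reach.* Suppose a point $c$ has two distinct nearest points $a,b\in\Gamma$ at distance $r<1$. The open disc of radius $r$ about $c$ lies in one component of $\mathbb R^2\setminus\Gamma$. It is therefore on the same side of the oriented curve $\Gamma$ at $a$ and at $b$. Hence $\mathbf T(a)$ and $\mathbf T(b)$ circulate about $c$ in the same sense.

Along $\Gamma$, the function $|p-c|^2/2$ has second derivative at least $1-r>0$ at $a$. So for a regular radius $\tilde r$ slightly above $r$, the curve enters and leaves $B(c,\tilde r)$ at two points near $a$. The field points inward at one and outward at the other, so it is tangent to the circle on the short arc between them.

As $\tilde r\downarrow r$, this tangency tends to $a$, and so it eventually has the sense of $\mathbf T(a)$. The same holds at $b$. This gives two tangencies of the same sense, contrary to (a) and (b). Therefore $\operatorname{reach}(\Gamma)\ge1$.

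*3) The inradius.* Since $\mathbf T$ is tangent to $\Gamma$, we have $\operatorname{ind}\overline\Omega=1$. Lemma 1 gives triangles $\Delta_j\subset\Omega$ of index $1$ whose diameters tend to zero. Each meets $Z$, so a subsequence converges to a point $z\in Z\cap\Omega$.

Suppose $|z-a|<2$ for some $a\in\Gamma$. Choose a regular circle centered at $(z+a)/2$ whose disc $D$ contains $z$ and $a$ in its interior. For large $j$, Lemma 1 gives
$$\operatorname{ind}D=1+\operatorname{ind}(D\setminus\operatorname{int}\Delta_j)\ge1,$$
so (a) holds.

The curve $\Gamma$ is not contained in $D$, since otherwise its curvature would exceed $1$ at its farthest point from the center. Thus $\Gamma$ both enters and leaves $D$, and $\mathbf T$ is tangent to $\partial D$ somewhere. This contradicts (a). Hence $\operatorname{dist}(z,\Gamma)\ge2$. ∎

## Appendix C: Proof of Lemma 2

We deform a small circle monotonically into $\Gamma$ and then into a large circle, and afterwards smooth the deformation. For a closed planar set $A$, let $d_A$ denote shortest-path distance within $A$. We use the following known facts.

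- **(F1)** [10, Theorem 4.8] Let $\operatorname{reach}(A)\ge R$ and $0<\operatorname{dist}(p,A)<R$. Let $a$ be the point of $A$ nearest to $p$, and put $n=(p-a)/|p-a|$. Then $\operatorname{dist}(a+tn,A)=t$ for $0\le t\le R$.
- **(F2)** [17, Theorem 1] The reach of $A$ is the supremum of the $R>0$ such that $d_A(a,b)\le2R\arcsin(|a-b|/2R)$ for all $a,b\in A$ with $|a-b|<2R$.
- **(F3)** A closed connected planar domain with smooth boundary, with its path metric, is locally CAT(0) [18]. Its universal cover is therefore CAT(0). In that cover, geodesics are unique, local geodesics are geodesics, and closed metric neighborhoods of closed convex sets are convex [19, II.1.4, II.2.5, II.4.1].

Fix $\tau$ with $1<\tau<\operatorname{reach}(\Gamma)$ and $2\tau<\operatorname{dist}(z,\Gamma)$. Write $[x]_\tau$ for the projection of $x\in\mathbb R$ onto $[-\tau,\tau]$.

*1) Profiles.* A *profile* is a 1-Lipschitz function $\psi:\mathbb R^2\to[-\tau,\tau]$ such that each point with $|\psi|<\tau$ lies on a segment of length $2\tau$ along which $\psi$ runs from $-\tau$ to $\tau$. If $\operatorname{reach}(A)\ge2\tau$, then by (F1) both
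$$\psi_A=\min\{\operatorname{dist}(\cdot,A),2\tau\}-\tau$$
and $-\psi_A$ are profiles.

Let $|\psi(p)|<\tau$, and let $c_\pm$ be the ends of such a segment through $p$, with $\psi(c_\pm)=\pm\tau$. For all $y$,
$$\tau-|y-c_+|\le\psi(y)\le|y-c_-|-\tau,$$
with equality at $y=p$. Since $|x+w|+|x-w|-2|x|\le|w|^2/|x|$ for $x\ne0$, it follows that
$$|\psi(p+w)+\psi(p-w)-2\psi(p)|\le\frac{|w|^2}{\tau-|\psi(p)|}\qquad\text{for all } w.\tag{8}$$

*2) Growing a set without losing reach.* Put $K^-=\{\delta\le-\tau\}$ and $K^+=\{\delta\ge\tau\}$. Normal coordinates are valid on $\{|\delta|<\operatorname{reach}(\Gamma)\}$. They show that $K^-$ is the closed interior of a smooth Jordan curve and that $K^+$ is the closed exterior of another.

They also show that $\operatorname{dist}(p,K^\pm)=\tau\mp\delta(p)$ when $|\delta(p)|\le\tau$, with a unique nearest point along the normal. Everywhere, $\operatorname{dist}(p,K^\pm)\ge\tau\mp\delta(p)$, because $\delta$ is 1-Lipschitz. Hence
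$$\operatorname{reach}(K^\pm)\ge2\tau,\qquad \psi_{K^-}=-\psi_{K^+}=[\delta]_\tau.\tag{9}$$

Let $K$ be $K^-$ or $K^+$. Let $A\subset K$ be a nonempty closed set whose preimage in the universal cover of $K$ is convex. Define
$$A^t=\{p\in K:d_K(p,A)\le t\},\qquad t\ge0.$$
By (F3), the preimage of $A^t$ is convex. A shortest path in $K$ between two points of $A^t$ lifts to a geodesic with ends in that preimage, so it stays in $A^t$. Thus $d_{A^t}=d_K$ on $A^t$, and (F2) gives
$$\operatorname{reach}(A^t)\ge\operatorname{reach}(K)\ge2\tau.$$
The Hausdorff distance between $A^t$ and $A^{t'}$ is at most $|t-t'|$. So the profiles $\psi_{A^t}$ are nonincreasing in $t$ and continuous in $t$ in the uniform norm. If $K\setminus A$ is bounded, then $A^t=K$ for large $t$.

*3) The two starting sets.* In the simply connected set $K^-$, take $A_-=B(z,\tau)$, which is convex.

For $K^+$, let $C=\operatorname{conv}K^-$ and define
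$$H=\{\operatorname{dist}(\cdot,C)\le2\tau\},\qquad A_+=\{\operatorname{dist}(\cdot,C)\ge2\tau\}.$$
By the distance formulas in step 2, $A_+\subset K^+$ and $\{\delta\le\tau\}=K^-+B(0,2\tau)$. Hence $H=\operatorname{conv}\{\delta\le\tau\}$. We check that the preimage of $A_+$ is convex.

Any loop homotopic to $\partial H$ in $K^+$ winds once around every point of $\{\delta<\tau\}$. Its convex hull therefore contains $H$, so its length is at least that of $\partial H$. Thus $\partial H$ is a shortest loop in its homotopy class, and is a closed local geodesic of $K^+$.

This loop generates the fundamental group of $K^+$. By (F3), its preimage is a single geodesic line $L$. The preimage of $A_+$ contains $L$ and has its frontier in $L$. A geodesic that left this preimage and returned would contain an arc outside $L$ with both ends on $L$. This contradicts uniqueness of geodesics, so the preimage is convex.

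We also have
$$-\psi_{A_+}=\psi_C.\tag{10}$$
Indeed, $\operatorname{dist}(p,A_+)\ge2\tau-\operatorname{dist}(p,C)$ everywhere. Equality holds on $H\setminus C$, as one sees by moving directly away from the nearest point of $C$.

*4) A monotone path of profiles.* Choose $R$ with $C\subset B(z,R)$, and concatenate three paths:

- $\psi_{A_-^t}$ with $t$ increasing, from $[r-2\tau]_\tau$ to $[\delta]_\tau$;
- $-\psi_{A_+^t}$ with $t$ decreasing, from $[\delta]_\tau$ to $\psi_C$;
- $\psi_{C_t}$ for the convex sets $C_t=(1-t)C+tB(z,R)$, $0\le t\le1$, from $\psi_C$ to $[r-R-\tau]_\tau$.

The ends match by (9) and (10). The whole path is nonincreasing and continuous in the uniform norm. Hence, for any $\eta>0$, there are profiles $\psi_{-N}\ge\dots\ge\psi_N$ with $\|\psi_i-\psi_{i+1}\|_\infty\le\eta$ and
$$\psi_{-N}=[r-2\tau]_\tau,\qquad\psi_0=[\delta]_\tau,\qquad\psi_N=[r-R-\tau]_\tau.$$

*5) Smoothing.* Put $h=\sqrt\eta$ and $M=(\tau-5\eta-h)^{-1}$. Since $\tau>1$, we can fix $\eta$ so small that
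$$2\tau-\eta>2,\qquad 0<M<1-6h-Mh/2.\tag{11}$$
Let $\hat\psi_i=\psi_i$ for $i\in\{-N,0,N\}$. For other $i$, let $\hat\psi_i$ be the convolution of $\psi_i$ with a nonnegative mollifier of radius $\sigma\le\eta$. Let $\lambda:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. For $t\in[i/N,(i+1)/N]\subset[-1,1]$, define
$$G(p,t)=\hat\psi_i(p)+\lambda(Nt-i)\big(\hat\psi_{i+1}(p)-\hat\psi_i(p)\big)-\eta t.$$
Then $|G(\cdot,t)-\psi_i|\le3\eta$. Since $\hat\psi_{i+1}-\hat\psi_i\le2\sigma$, taking $\sigma$ small gives $\partial_tG\le-\eta/2$.

Suppose $G(p,t)=0$. Then $|\psi_i(p)|\le3\eta$, and both $|\psi_i|$ and $|\psi_{i+1}|$ are at most $5\eta+h$ on $B(p,h+\sigma)$. The three unmollified profiles are smooth wherever their absolute value is below $\tau$, so $G$ is smooth near $(p,t)$. Inequality (8) is preserved by averaging, which gives
$$\|\nabla_p^2G(\cdot,t)\|\le M\quad\text{on }B(p,h).$$

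There is a unit vector $n$ with $\psi_i(p+hn)=\psi_i(p)+h$. Hence $G(p+hn,t)-G(p,t)\ge h-6\eta$, and Taylor's formula yields
$$|\nabla_pG(p,t)|\ge1-6h-Mh/2.$$
By (11), the curve $\{G(\cdot,t)=0\}$ has absolute curvature at most $M/(1-6h-Mh/2)<1$.

*6) The function $f$.* Put $r_0=2\tau-\eta$ and $r_1=R+\tau+\eta$. The inequalities $G(p,-1)\ge0\ge G(p,1)$ hold exactly when $r_0\le r\le r_1$. For such $p$, let $f(p)$ be the unique $t$ with $G(p,t)=0$.

By the implicit function theorem, $f$ is smooth and $\nabla f=-\nabla_pG/\partial_tG\ne0$. Its level curves are those estimated in step 5. It has the sign of $G(\cdot,0)=[\delta]_\tau$.

Since $\lambda$ is constant near its endpoints, $f$ equals $(r-2\tau)/\eta$ near $r=r_0$, equals $\delta/\eta$ near $\Gamma$, and equals $(r-R-\tau)/\eta$ near $r=r_1$. Extend $f$ to $\mathbb R^2\setminus\{z\}$ by the first and last of these formulas. The level curves added for $r\ge r_1$ are circles of curvature below $1/2$. All three assertions follow. ∎

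## Appendix D: Proof of Theorem 2

We construct a counterclockwise field. The clockwise one is obtained by reflecting the construction for the mirror image of $\Gamma$. Take $f$ from Lemma 2 and $\mathbf T$ from (4). Where $\nu$ is radial and $\beta$ depends only on $r$, (3) gives
$$\kappa_{\mathbf T}=\frac1r\frac{d}{dr}(r\cos\beta),\tag{12}$$
as in [8, Lemma 2].

*1) The region $r\ge r_0$.* Choose a smooth function $\chi:\mathbb R\to[-1,1]$ with $x\chi(x)<0$ for $x\ne0$ and $\chi(x)=-x$ near $0$. Require also that $\chi=1$ on $(-\infty,-1]$ and $\chi=-1$ on $[1,\infty)$. Set $\beta=\varepsilon\chi(f)$.

On the compact annulus $r_0\le r\le r_1$, the field tends to $J\nu$ in $C^1$ as $\varepsilon\to0$. Hence $|\kappa_{\mathbf T}|\le\kappa_0+O(\varepsilon)$ there. Fix $\varepsilon\in(0,1)$ so that this bound is below $1$. For $r\ge r_1$, (12) gives $\kappa_{\mathbf T}=\cos\varepsilon/r<1/2$.

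*2) The region $r\le r_0$.* Since $r_0>2$, there are $\kappa_1\in(0,1)$ and $a>0$ with $\kappa_1(r_0^2-a^2)/2>r_0$. Put
$$q_0(r)=\min\big\{\kappa_1(r^2-a^2)_+/2,\ r\cos\varepsilon\big\}.$$
This function vanishes on $[0,a]$ and equals $r\cos\varepsilon$ near $r_0$. Where the second term is the minimum, we have $\cos\varepsilon\le\kappa_1r/2$. Therefore $0\le dq_0/dr\le\kappa_1r$ almost everywhere.

Convolution with a narrow, even, nonnegative mollifier preserves linear functions. It yields a smooth function $q$ that vanishes near $0$, equals $r\cos\varepsilon$ near $r_0$, and satisfies
$$0\le q\le r\cos\varepsilon,\qquad 0\le dq/dr\le\kappa_1r.$$
Set $\beta=\arccos(q/r)\in[\varepsilon,\pi/2]$. This agrees with $\varepsilon\chi(f)$ just inside $r=r_0$, so $\mathbf T$ is smooth. By (12), $|\kappa_{\mathbf T}|\le\kappa_1$ in this region.

Near $z$, the field is radial and has divergence $1/r$. For $r\ge r_1$, its divergence is $-\sin\varepsilon/r$. By compactness of the remaining region, the divergence is bounded below. This proves assertions 1 and 2.

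*3) Convergence.* For later use, consider any unit-speed curve in $\mathbb R^2\setminus\{z\}$, defined for all $s\ge0$, whose orientation error $\theta_e$ decays exponentially. Integral curves are the case $\theta_e\equiv0$, since they cannot reach the source $z$. By (4),
$$f'=|\nabla f|\sin(\beta-\theta_e).$$
By Lemma 2, $|\nabla f|$ has a positive lower bound.

For each $c>0$ there is $\beta_c\in(0,\varepsilon]$ such that $\beta\in[\beta_c,\pi/2]$ on $\{f\le-c\}$ and $\beta\in[-\varepsilon,-\beta_c]$ on $\{f\ge c\}$. Once $|\theta_e|\le\beta_c/2$, the quantity $|f|$ decreases at a rate bounded away from zero whenever $|f|\ge c$. Hence $f\to0$.

The curve thus eventually stays in the neighborhood of $\Gamma$ where
$$\delta'=-\sin(\varepsilon\delta/\eta+\theta_e).$$
This equation is locally exponentially stable and its input decays exponentially. Therefore $\delta\to0$ exponentially. ∎

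## Appendix E: Proof of Theorem 3

On $\partial W$, the homotopy $(1-t)\mathbf T+tn$ never vanishes. The normal turns once along each boundary curve, and the $m$ inner curves carry the opposite orientation. Hence $\operatorname{ind}W=1-m$, and Lemma 1 gives $m\le1$.

Let $m=1$, and let $Q\subset\operatorname{int}W$ be a region bounded by one Jordan curve. The indices of $Q$ and $W\setminus\operatorname{int}Q$ are nonnegative by Lemma 1, and they sum to zero. So $\operatorname{ind}Q=0$.

Applied to a small disc, this shows that isolated singular points have index zero. A simple closed integral curve that did not surround the obstacle would bound such a region of index $1$, which is impossible. ∎

## Appendix F: Proof of Theorem 4

Put $u=\omega/v$. Since $p'=\cos\theta_e\,\mathbf T+\sin\theta_e\,J\mathbf T$, (3) gives
$$\theta_e'=u-\kappa_{\mathbf T}\cos\theta_e-(\operatorname{div}\mathbf T)\sin\theta_e.\tag{13}$$
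The closed loop is locally Lipschitz away from $Z$ and from $\theta_e=\pi$. Note that $2/k\le1/2$.

*1) Small errors decay.* Let $0<\theta_e\le2/k$. Then
$$u-\kappa_{\mathbf T}=\max\{-k\theta_e,\,-1-\kappa_{\mathbf T}\}\le-\min\{k\theta_e,\mu\}\le-\mu k\theta_e/2.$$
Also $\kappa_{\mathbf T}(1-\cos\theta_e)\le\theta_e$ and $-(\operatorname{div}\mathbf T)\sin\theta_e\le\Lambda\theta_e$. By (13),
$$\theta_e'\le-(\mu k/2-1-\Lambda)\theta_e\le-\theta_e.$$
Negative errors are symmetric. So the set $\{|\theta_e|\le2/k\}$ is forward invariant, and in it the error decays at rate at least $1$.

In this set, the distance to a source increases whenever the robot is close enough to that source. The robot therefore avoids $Z$, and the solution exists for all $s$.

*2) The field cannot point into a unit circle everywhere.* Suppose $\mathbf T$ points strictly into $B(c,1)$ along its whole boundary. An integral curve $\zeta$ starting on the boundary stays in the disc. It cannot reach a source, so it exists for all $s\ge0$. However,
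$$\big(|\zeta-c|^2/2\big)''=1+\langle\zeta-c,\zeta''\rangle\ge\mu>0,$$
which is impossible for a bounded curve.

*3) Large errors last at most one turn.* Let $\theta_e(0)\in(2/k,\pi]$. While the error is in this interval, $u=-1$. The robot then follows its right turning circle, which avoids $Z$ because the initial configuration is outside $\mathcal N$.

At $\theta_e=\pi$, (13) gives $\theta_e'=-1+\kappa_{\mathbf T}<0$. So the error leaves $\pi$ at once and cannot return to it from below.

Suppose the error remained in $(2/k,\pi)$ for all $s\in(0,2\pi]$. Then $\mathbf T$ would point strictly to the right of the heading, and hence into the turning circle, at every point of that circle. This contradicts step 2. The error therefore reaches $2/k$ by $s=2\pi$. The case $\theta_e(0)\in(-\pi,-2/k)$ is symmetric.

Step 1 now gives (6). The trajectory never crosses $\theta_e=\pi$, so $\omega$ is continuous along it. ∎

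## Appendix G: Proof of Theorem 5

By assertions 1 and 2 of Theorem 2, the field satisfies the hypotheses of Theorem 4. From any initial configuration outside $\mathcal N$, the robot therefore avoids $z$, and $\theta_e$ decays exponentially in $s$. By step 3 of Appendix D, so does its distance to $\Gamma$. Since $\mathbf T$ is Lipschitz near $\Gamma$, the distance to $\mathcal L_\Gamma$ decays exponentially in $s$. The speed has a positive lower bound, so the decay is also exponential in time. ∎
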